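\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\na}{\mathscr{N}(\mathcal{A})}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\myvec}{vec}

\title{An Eigenvalue-Free Proof of the Uniqueness Criterion for\\
Non-Orthogonal General Joint Block Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_1,\dots,A_m$ be real $n\times n$ matrices. The exact non-orthogonal general joint block diagonalization ({\sc nogjbd}) problem asks for a real congruence that gives them a common block diagonal form with the largest number of blocks. Cai and Liu proved that the solution is unique, up to reordering the blocks and changing bases inside them, exactly when a certain homogeneous linear system, attached to each pair of blocks, has only the zero solution. We give a short, self-contained proof of this theorem that involves no eigenvalues. A nonzero solution of the linear system, suitably scaled and inserted into the identity matrix, is already a second diagonalizer. If there is no such solution, any two diagonalizers can be compared by intersecting subspaces. No symmetry, definiteness or nonsingularity of the $A_i$ is assumed.
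\end{abstract}

\section{Introduction}\label{sec:intro}

Joint block diagonalization looks for one basis in which several bilinear forms break up into the same smaller pieces. It is an instance of the block term decomposition of tensors \cite{DL}, and it underlies independent subspace analysis \cite{Cardoso,Theis}, where its uniqueness decides whether groups of sources can be identified. We begin by fixing the terminology. Throughout, $\A=\{A_i\}_{i=1}^m$ is an arbitrary set of real $n\times n$ matrices.

\begin{definition}
A \emph{partition} of $n$ is a list $\tau_n=(n_1,\dots,n_t)$ of positive integers with sum $n$. A \emph{diagonalization} of $\A$ with $t$ blocks is a pair $(\tau_n,W)$, where $W\in\R^{n\times n}$ is nonsingular and
\begin{equation}\label{eq:jbd}
W^TA_iW=\diag(A_i^{(11)},\dots,A_i^{(tt)}),\qquad A_i^{(jj)}\in\R^{n_j\times n_j},\quad i=1,\dots,m.
\end{equation}
We write $W=[W_1\,\dots\,W_t]$ with $W_j\in\R^{n\times n_j}$, and $\A_j=\{A_i^{(jj)}\}_{i=1}^m$.
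\end{definition}

\begin{definition}
Two diagonalizations are \emph{equivalent} if one arises from the other by multiplying each $W_j$ on the right by a nonsingular matrix and then permuting the block columns, together with the entries of $\tau_n$.
\end{definition}

\noindent\textbf{The exact \textsc{nogjbd} problem.}\quad
Among all diagonalizations of $\A$, find one for which $t$ is largest. Such a diagonalization is called a \emph{solution}.

\medskip

Extending the approach of Maehara and Murota \cite{MM} for orthogonal $W$, Cai and Liu \cite{CaiLiu} studied this problem, which they call {\sc geenogjbd}, through the linear space
\begin{equation}\label{eq:na}
\na=\{Z\in\R^{n\times n}\;|\;A_iZ=Z^TA_i,\ i=1,\dots,m\}.
\end{equation}
Their main theorem \cite[Theorem 2.5]{CaiLiu}, restated as Theorem~\ref{thm:main} below, says when all solutions are equivalent. It is the basis of the perturbation theory in \cite{CaiRCLi}. For positive definite matrices, a uniqueness criterion had been obtained earlier by Lahat, Cardoso and Messer \cite{LCM}.

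We know of two proofs of the theorem, and both are spectral. The original one first translates diagonalizations into eigenvalue decompositions of elements of $\na$, by way of Sylvester equations. It then follows the eigenvalues of a perturbed element in one direction, and matches the spectra of two block decompositions in the other. Cai and P.~Li \cite[Theorem 2.4]{CaiPLi} later gave a simpler, constructive proof. It keeps the spectral translation, and it obtains a second diagonalizer from a similarity that separates the nonzero spectrum of an auxiliary matrix into two opposite halves.

The proof given here needs neither the translation nor any matrix factorization. It has two steps. First, the linear equations in the criterion are the \emph{exact} conditions for the matrix
$\left[\begin{smallmatrix}I&X\\-Y&I\end{smallmatrix}\right]$
to preserve block diagonal form under congruence, because the terms quadratic in $X$ and $Y$ all fall on the diagonal blocks. A second diagonalizer can therefore be written down at once. Second, when these equations force $X$ and $Y$ to vanish, the projectors of one diagonalization preserve the subspaces of the other, and uniqueness follows by intersecting subspaces.

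Several ingredients have earlier sources. The passage between the linear equations and conditions (2) and (3) of the theorem is taken from \cite{CaiLiu}. The description of orthogonal decompositions by self-adjoint projectors is in \cite{Wilson,FHH}. The intersection argument is the classical one for central idempotents, familiar also from Harrison's theory of higher degree forms \cite{Harrison}. For $1\times1$ blocks, the matrix above is the unnormalized plane or hyperbolic rotation behind the well-known non-uniqueness in joint diagonalization (cf.\ \cite{Afsari}), and the $4\times4$ examples in \cite{CaiLiu,CaiPLi} have the same shape. Our contribution is the observation that this one formula accounts for every case of non-uniqueness, and the proof that results. We have not found this argument in the literature.

Section~\ref{sec:exact} treats existence, equivalence and the determination of a solution, in that order, and section~\ref{sec:concl} concludes. The main proof is in subsection~\ref{sub:equiv} and does not use the other two subsections. The approximate problem of \cite{CaiLiu} is not considered.

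\medskip
\noindent\textbf{Notation.} We write $\otimes$ for the Kronecker product and $\myvec$ for column stacking, so that $\myvec(BXC)=(C^T\otimes B)\myvec(X)$. Once a partition is fixed, $Z_{jk}$ is the $n_j\times n_k$ block of $Z$ in position $(j,k)$.

\section{On the exact \textsc{nogjbd} problem}\label{sec:exact}

It is convenient to work with column spaces rather than with bases.

\begin{definition}
Subspaces $\U,\V\subseteq\R^n$ are \emph{$\A$-orthogonal} if $u^TA_iv=v^TA_iu=0$ for all $u\in\U$, $v\in\V$ and all $i$. A \emph{splitting} is an unordered set of nonzero, pairwise $\A$-orthogonal subspaces whose direct sum is $\R^n$.
\end{definition}

The $(j,k)$ block of $W^TA_iW$ is $W_j^TA_iW_k$. So a diagonalization is a splitting, formed by the column spaces $\U_j$ of the $W_j$, together with a choice of order and bases. Two diagonalizations are equivalent exactly when they have the same splitting.

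If $P$ is the projector onto one member of a splitting along the sum of the others, then $\A$-orthogonality gives
\begin{equation}\label{eq:proj}
x^TA_i(Py)=(Px)^TA_i(Py)=(Px)^TA_iy\quad\text{for all }x,y,\qquad\text{that is,}\quad P\in\na.
\end{equation}

\subsection{Existence of the solutions}\label{sub:exist}

For completeness we include the existence criterion of \cite[\S2.1]{CaiLiu}, with a standard short argument. Divide the distinct eigenvalues of a real matrix $Z$ into nonempty groups that are closed under conjugation. The total algebraic multiplicities of the groups, in any order, form an \emph{eigenvalue partition} of $Z$. Let $c(Z)$ be the largest possible number of groups, that is, the number of distinct eigenvalues with each conjugate pair counted once.

\begin{theorem}[Cai and Liu]\label{thm:exist}
A diagonalization with partition $\tau_n=(n_1,\dots,n_t)$ exists if and only if $\tau_n$ is an eigenvalue partition of some $Z\in\na$. It is a solution if and only if, in addition, $c(\widetilde Z)\le t$ for every $\widetilde Z\in\na$.
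\end{theorem}

\begin{proof}
$(\Rightarrow)$ Let $P_1,\dots,P_t$ be the projectors of the splitting. By \eqref{eq:proj}, $Z=\sum_j jP_j$ lies in $\na$, and it has the eigenvalue $j$ with multiplicity $n_j$.

$(\Leftarrow)$ By the primary decomposition theorem, $\R^n$ is the direct sum of the invariant subspaces of $Z$ belonging to the groups. They have dimensions $n_j$, and their projectors $P_j$ are real polynomials in $Z$. From $A_iZ=Z^TA_i$ we get $A_ip(Z)=p(Z)^TA_i$ for every polynomial $p$. Hence $P_j^TA_iP_k=A_iP_jP_k=0$ for $j\ne k$, and the subspaces form a splitting.

The largest number of blocks is therefore $\max_{Z\in\na}c(Z)$, which proves the second assertion.
\end{proof}

\subsection{Equivalence of the solutions}\label{sub:equiv}

We come to the main theorem.

\begin{theorem}[Cai and Liu]\label{thm:main}
Let $(\tau_n,W)$ be a solution to the exact {\sc nogjbd} problem, with blocks as in \eqref{eq:jbd}. Each of the following conditions implies the other two.
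\begin{enumerate}
\item[(1)] Any two solutions are equivalent.
\item[(2)] $\dim\na=\sum_{j=1}^t\dim\N(\A_j)$.
\item[(3)] For all $1\le j<k\le t$, with $B_i=A_i^{(jj)}$ and $C_i=A_i^{(kk)}$, the matrix\footnote{The arXiv version of \cite{CaiLiu} prints the upper limit of the sum as $t$. Its proof, and the restatement in \cite{CaiRCLi}, show that $m$ is meant.}
\[
M_{jk}=\sum_{i=1}^m\begin{bmatrix}
I_{n_k}\otimes(B_i^TB_i+B_iB_i^T)& C_i\otimes B_i+C_i^T\otimes B_i^T\\
C_i\otimes B_i+C_i^T\otimes B_i^T&(C_i^TC_i+C_iC_i^T)\otimes I_{n_j}
\end{bmatrix}
\]
is nonsingular.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $A_i$ by $W^TA_iW$ replaces $\na$ by $W^{-1}\na W$ and every splitting by its image under $W^{-1}$. So we may take $W=I$, and then $\U_1,\dots,\U_t$ are coordinate subspaces. We show that each of the three conditions is equivalent to
\begin{enumerate}
\item[(0)] \emph{Every $Z\in\na$ is block diagonal.}
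\end{enumerate}

$(2)\Leftrightarrow(0)\Leftrightarrow(3)$\quad
Read block by block, $Z\in\na$ says that $Z_{jj}\in\N(\A_j)$ for each $j$ and that, for each $j<k$, the pair $(X,Y)=(Z_{jk},Z_{kj})$ lies in the space $\K_{jk}$ of solutions of
\begin{equation}\label{eq:couple}
B_iX=Y^TC_i,\qquad C_iY=X^TB_i,\qquad i=1,\dots,m.
\end{equation}
These conditions involve disjoint sets of blocks. So (0) and (2) both say that every $\K_{jk}$ is zero. After transposing its second equation, \eqref{eq:couple} reads
\[
G_i\begin{bmatrix}\myvec(X)\\-\myvec(Y^T)\end{bmatrix}=0,\qquad\text{where}\quad
G_i=\begin{bmatrix}I_{n_k}\otimes B_i&C_i^T\otimes I_{n_j}\\ I_{n_k}\otimes B_i^T&C_i\otimes I_{n_j}\end{bmatrix}.
\]
Since $M_{jk}=\sum_iG_i^TG_i$, condition (3) says the same.

\smallskip
$(1)\Rightarrow(0)$\quad
Suppose that some $\K_{jk}$ contains $(X,Y)\ne(0,0)$. Let $S_\epsilon$ be the identity matrix with $\epsilon X$ placed in block $(j,k)$ and $-\epsilon Y$ in block $(k,j)$. It is nonsingular for small $\epsilon\ne0$. Congruence by $S_\epsilon$ changes only the four blocks of $A_i$ indexed by $j$ and $k$, and there
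\begin{equation}\label{eq:key}
\begin{bmatrix}I&\epsilon X\\-\epsilon Y&I\end{bmatrix}^T
\begin{bmatrix}B_i&0\\0&C_i\end{bmatrix}
\begin{bmatrix}I&\epsilon X\\-\epsilon Y&I\end{bmatrix}
=\begin{bmatrix}B_i+\epsilon^2Y^TC_iY&\epsilon(B_iX-Y^TC_i)\\
\epsilon(X^TB_i-C_iY)&C_i+\epsilon^2X^TB_iX\end{bmatrix}.
\end{equation}
The off-diagonal blocks vanish by \eqref{eq:couple}, so $(\tau_n,S_\epsilon)$ is a solution. One of its block columns has two nonzero blocks, so it is not equivalent to $(\tau_n,I)$.

\smallskip
$(0)\Rightarrow(1)$\quad
Let $\{\V_1,\dots,\V_s\}$ be any splitting. Its projectors lie in $\na$ by \eqref{eq:proj}. They are therefore block diagonal and map each $\U_j$ into itself. As they sum to $I$,
\[
\U_j=(\U_j\cap\V_1)\oplus\dots\oplus(\U_j\cap\V_s).
\]
The summands are pairwise $\A$-orthogonal. Only one of them can be nonzero, for otherwise $\U_j$ could be split further and $t$ would not be maximal. Thus each $\U_j$ lies in some $\V_k$. Since the $\U_j$ span $\R^n$, each $\V_k$ is the sum of those $\U_j$ that it contains. For a solution we have $s=t$, so each $\V_k$ contains exactly one $\U_j$, and the two splittings coincide.
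\end{proof}

The same argument certifies a diagonalization that is not known in advance to be a solution, and it shows that local uniqueness implies uniqueness.

\begin{corollary}\label{cor:cert}
Let $(\tau_n,W)$ be any diagonalization of $\A$.
\begin{enumerate}
\item[(a)] It is a solution, and the only one up to equivalence, if and only if all $M_{jk}$ are nonsingular and no $\A_j$ has a diagonalization with more than one block.
\item[(b)] If some $M_{jk}$ is singular, then every neighborhood of $W$ contains infinitely many pairwise inequivalent diagonalizations with partition $\tau_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Necessity follows from maximality and Theorem~\ref{thm:main}. For sufficiency, observe that the proof of $(3)\Rightarrow(0)\Rightarrow(1)$ used maximality only to prevent a $\U_j$ from splitting further. So the members of any splitting are sums of the $\U_j$. It therefore has at most $t$ members, with equality only if it is $\{\U_1,\dots,\U_t\}$.

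(b) Use $WS_\epsilon$ with $\epsilon$ small. If $X\neq0$, the column space of the $k$th block column of $S_\epsilon$ is the graph of $\epsilon X$, and these graphs are distinct for distinct $\epsilon$. If $Y\ne0$, the same holds for the $j$th block column. A splitting has finitely many members, so infinitely many splittings occur.
\end{proof}

By Theorem~\ref{thm:exist}, the condition on $\A_j$ in (a) means that $c(Z)=1$ for all $Z\in\N(\A_j)$. Thus (a) is \cite[Theorem 2.4]{CaiPLi} for square diagonalizers.

The next example shows an advantage of \eqref{eq:key} over a construction from the nonzero eigenvalues of $\left[\begin{smallmatrix}0&X\\Y&0\end{smallmatrix}\right]$: there may be none. It belongs to a family of examples in \cite{CaiPLi}.

\begin{example}
Let $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $E=\left[\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right]$, $N=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, and
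\[
A_1=\diag(J,J),\qquad A_2=\diag(E,0),\qquad A_3=\diag(0,E).
\]
The equations \eqref{eq:couple} become $JX=Y^TJ$ and $EX=EY=0$, with solutions $X=Y=xN$, $x\in\R$. Both $\N(\A_1)$ and $\N(\A_2)$ are spanned by $I_2$ and $N$. Hence every $Z\in\na$ has at most two distinct eigenvalues, and $((2,2),I_4)$ is a solution. Every matrix $\left[\begin{smallmatrix}0&X\\Y&0\end{smallmatrix}\right]$ with $(X,Y)\in\K_{12}$ is nilpotent. Nevertheless, \eqref{eq:key} gives the further solutions
$S_\epsilon=\left[\begin{smallmatrix}I&\epsilon N\\-\epsilon N&I\end{smallmatrix}\right]$.
For $\epsilon=-1$ this is the matrix $W_4$ in the example of \cite{CaiLiu}.
\end{example}

\begin{remark}
The equivalence of (0), (1) and (2) uses the real field only to find $\epsilon\ne0$ with $\det S_\epsilon\ne0$. This determinant is a polynomial in $\epsilon$ with constant term $1$, so these three conditions are equivalent over every infinite field. Condition (3) must then be replaced by ``all $\K_{jk}$ are zero'', since the passage to $\sum_iG_i^TG_i$ uses positivity. Some restriction on the field is needed. Over $\mathbb F_3$, the single matrix $\diag(1,-1)$ has $\K_{12}\ne0$. Yet the coordinate axes form its only splitting with two members, because each of the other two lines is its own orthogonal complement.
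\end{remark}

\subsection{Determining a solution}

When the solution is unique, it can be read off from a random element of $\na$, as shown in \cite[\S\S2.2--2.3]{CaiLiu}. This too follows quickly from condition (0).

\begin{corollary}[Cai and Liu]
Let $(\tau_n,W)$ be a solution, and suppose that all solutions are equivalent. For every $Z\in\na$ outside the zero set of a nonzero polynomial on $\na$, we have $c(Z)=t$, and the invariant subspaces belonging to the $t$ groups of eigenvalues of $Z$ are $\U_1,\dots,\U_t$.
\end{corollary}

\begin{proof}
Take $W=I$. By (0), every $Z\in\na$ equals $\diag(Z_{11},\dots,Z_{tt})$. Multiply together, over all $j<k$, the resultants of the characteristic polynomials of $Z_{jj}$ and $Z_{kk}$. The product is a polynomial on $\na$, and it does not vanish at $\diag(I_{n_1},2I_{n_2},\dots,tI_{n_t})\in\na$. Wherever it is nonzero, the $t$ diagonal blocks have disjoint spectra, each closed under conjugation. Since $c(Z)\le t$ by Theorem~\ref{thm:exist}, each block carries exactly one group.
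\end{proof}

\section{Conclusion}\label{sec:concl}

We have proved the uniqueness criterion of Cai and Liu for the exact real {\sc nogjbd} problem, in its full generality, from the identities \eqref{eq:proj} and \eqref{eq:key}. Eigenvalues remain the natural tool for computing a solution from $\na$, but they are not needed to decide whether the solution is unique. The proof also shows that uniqueness can fail only in one way: if any second solution exists, then others are obtained from the given one by mixing just two of its block columns, by an arbitrarily small amount.

\end{document}
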